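# BOUNDS WITH SHARP EXPONENTS FOR THE SIMULTANEOUS DEVIATION OF POSITIVE DEFINITE MATRICES FROM DIAGONAL FORM

Claude

*Autonomous unpublished manuscript*

*ABSTRACT*

Let $\Phi_0$ be the minimum, over orthogonal $B$, of the Flury–Gautschi measure of deviation of $B^TA_1B,\ldots,B^TA_kB$ from diagonality. We ask how large $\Phi_0$ can be when only the eigenvalues, or only the condition numbers, of the positive definite $p\times p$ matrices $A_i$ are known. For prescribed eigenvalues we give an explicit upper bound, which is attained up to a factor depending only on $p$, $k$ and the weights. For unit weights and condition numbers at most $d$ we deduce
$$\Phi_0\le d^{(k-\sqrt k)\,p}.$$
The exponent $k-\sqrt k$ is best possible as $p$ and $d$ tend to infinity, at any relative rate.

For two matrices with unit weights and $d\le10$, the largest value of $\Phi_0^{1/p}$ over all dimensions is exactly $(d+1)/(2\sqrt d)$. It is attained by two $2\times2$ matrices whose axes differ by $45$ degrees. For large $d$ this example is exceeded in dimension five.

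**Keywords**: simultaneous diagonalization, common principal components, Hadamard's inequality, condition number

## 1. THE PROBLEM

By Hadamard's inequality, a positive definite symmetric (p.d.s.) matrix $F$ satisfies $\varphi(F):=\det(\operatorname{diag}F)/\det F\ge1$, with equality only when $F$ is diagonal. For p.d.s. matrices $A_1,\ldots,A_k$ of dimension $p\times p$ and weights $n_i>0$, Flury and Gautschi (1984) introduced
$$\Phi(B)=\prod_{i=1}^k\varphi(B^TA_iB)^{n_i},\qquad \Phi_0=\min_{B\in O(p)}\Phi(B),\tag{1.1}$$
together with the FG-algorithm for decreasing $\Phi$. For sample covariance matrices, $\log\Phi_0$ is the likelihood ratio statistic for common principal components (Flury 1984).

Their study of uniqueness describes a matrix by its *eccentricity*, the ratio of its largest to its smallest eigenvalue. As the extreme configuration for $p=k=2$ they single out two matrices whose axes differ by $\pi/4$. This suggests a question: what is the extreme configuration in general, and how large can $\Phi_0$ be for given eigenvalues or given eccentricities?

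It is convenient to number eigenvalues from zero. Let those of $A_i$ be $\lambda_i(0)\ge\cdots\ge\lambda_i(p-1)$, and let $d_i$ be an upper bound for $\lambda_i(0)/\lambda_i(p-1)$. Put
$$N=\sum_i n_i,\qquad w_i=n_i\log d_i,\qquad W=\sum_iw_i,\qquad V=\Big(\sum_iw_i^2\Big)^{1/2}.\tag{1.2}$$
For $u\in\{0,\ldots,p-1\}^k$ write $|u|=u_1+\cdots+u_k$. For integers $s\ge0$ define
$$\gamma(s)=\min_{|u|\le s}\ \sum_{i=1}^kn_i\log\lambda_i(u_i),\tag{1.3}$$
and let
$$\log\Psi=\sum_{s=0}^{p-1}\gamma(s)-\sum_{i=1}^kn_i\log\det A_i .\tag{1.4}$$
The number $\Psi$ depends only on the eigenvalues and the weights. Error terms will be expressed by
$$C(q)=2N(q+1)\log(5kq^3)\qquad(q=1,2,\ldots).\tag{1.5}$$

**Theorem 1**: *Let the weights and $k$ lists of positive eigenvalues be prescribed.*

*(a) All p.d.s. matrices with these eigenvalues satisfy $\Phi_0\le\Psi$.*

*(b) Some of them satisfy $\log\Phi_0\ge\log\Psi-p\,C(p)$.*

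*(c) For every integer $q\ge1$, some of them satisfy $\log\Phi_0\ge\log\Psi-p\,[C(q)+kW/q]$.*

The loss in (b) does not depend on the eigenvalues. The loss per dimension in (c) does not depend on $p$. For fixed $k$ and weights, a suitable $q$ makes it $O(\sqrt{W\log W})$ as $W\to\infty$.

Next we let the eigenvalues vary. Let $M_p$ be the supremum of $\Phi_0$ over p.d.s. $p\times p$ matrices with eccentricities at most $d_1,\ldots,d_k$. Let $\tau(a)=a(a+1)/2$ for integers $a\ge0$, extended linearly between consecutive integers, and put
$$E_p=\min\Big\{\sum_iw_i(p-1-a_i):\ a_i\ge0\text{ real},\ \ \sum_i\tau(a_i)\le\tau(p-1)\Big\}.\tag{1.6}$$

**Theorem 2**: *With $\Delta=\min\{C(p),\ \min_q[C(q)+kW/q]\}$, we have*
$$E_p-p\Delta\le\log M_p\le E_p,\tag{1.7}$$
$$p(W-V)-W\le E_p\le p(W-V).\tag{1.8}$$
*In particular, if all $n_i=1$ and all $d_i=d$, then $\Phi_0\le d^{(k-\sqrt k)p}$, and for fixed $k$*
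$$\frac{\log M_p}{p\log d}\longrightarrow k-\sqrt k\qquad\text{whenever }p\to\infty\text{ and }d\to\infty.\tag{1.9}$$

The Euclidean norm $V$ reflects a law that governs the matrices individually. Roughly speaking, one basis can diagonalize a fraction $\theta_i$ of each $A_i$ whenever $\sum\theta_i^2\le1$, and in general it can do no more.

**Theorem 3**: *Let $\theta_1,\ldots,\theta_k\in[0,1]$.*

*(a) Suppose $\sum\theta_i^2\le1$, and put $r_i=\big\lfloor(1-\theta_i)p+\sqrt{\tfrac12p\log(kp)}\big\rfloor$. For any p.d.s. $A_1,\ldots,A_k$ there is a $B\in O(p)$ such that, for all $i$ and $u$, at most $u+r_i$ diagonal elements of $B^TA_iB$ exceed $\lambda_i(u)$. This $B$ satisfies $\varphi(B^TA_iB)\le d_i^{\,r_i}$ for every $i$.*

*(b) Suppose $\sum\theta_i^2>1$. Then there is a $\kappa>0$ with the following property. For every large $p$ there are $d>1$ and p.d.s. $A_i$ of eccentricity at most $d$ such that each $B\in O(p)$ has $\varphi(B^TA_iB)>d^{(1-\theta_i+\kappa)p}$ for some $i$.*

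Finally we return to the $\pi/4$ configuration. Put $K(d)=(d+1)/(2\sqrt d)$.

**Theorem 4**: *Let $k=2$, $n_1=n_2=1$ and $d_1=d_2=d$. If $d\le10$, then $M_p\le K(d)^p$ for all $p$, and the $\pi/4$ configuration gives equality for $p=2$. For all sufficiently large $d$, however, $M_5>K(d)^5$.*

Earlier work on (1.1) concerns mainly its computation (see, e.g., Trendafilov 2010; Browne and McNicholas 2014), its nonorthogonal version (Pham 2001), and its relation to other measures of diagonality (Alyani, Congedo and Moakher 2016). For the sum of squared off-diagonal elements there are bounds in terms of commutators (Glashoff and Bronstein 2013), which address nearly commuting matrices. The only general bound we know for the present question comes from diagonalizing one matrix and applying the reverse arithmetic-geometric mean inequality of Specht (1960) to the others. In (1.9) it gives the upper estimate $k-1$. Glaudo, Kravitz and Lowen (2025) solve a related extremal problem for several flags of subspaces, in which more than $p$ vectors are allowed and orthogonality is not required.

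## 2. THE D-ALGORITHM

Call a list $u^{(0)},\ldots,u^{(p-1)}$ of vectors in $\{0,\ldots,p-1\}^k$ a *schedule* if $|u^{(s)}|\le s$ for all $s$. The following deflation procedure turns a schedule into an orthogonal matrix. It rests on the dimension count used to prove Weyl's eigenvalue inequalities (Horn and Johnson 2013, Section 4.3).

*step* $D_0$: Compute orthonormal eigenvectors $v_{i,0},\ldots,v_{i,p-1}$ of each $A_i$, in the order of decreasing eigenvalues. Put $s\leftarrow p-1$.

*step* $D_1$: Choose a unit vector $b_s$ orthogonal to $b_{s+1},\ldots,b_{p-1}$ and to all $v_{i,a}$ with $a<u_i^{(s)}$ $(i=1,\ldots,k)$.

*step* $D_2$: If $s=0$, return $B=(b_0,\ldots,b_{p-1})$. Otherwise put $s\leftarrow s-1$ and go to $D_1$.

Step $D_1$ imposes at most $(p-1-s)+s=p-1$ homogeneous linear conditions, so it can always be carried out. The result satisfies
$$b_s^TA_ib_s\le\lambda_i\big(u_i^{(s)}\big)\qquad(i=1,\ldots,k;\ s=0,\ldots,p-1).\tag{2.1}$$
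Taking for $u^{(s)}$ a minimizer in (1.3) gives $\Phi(B)\le\Psi$. This proves Theorem 1(a).

## 3. SHARPNESS OF THE BOUND

The D-algorithm imposes many eigenvector conditions on its first vectors and none on the last. One might hope to gain by spreading the conditions more evenly. We now construct matrices for which this is impossible. Their eigenvectors come from evaluating polynomials at points close to zero, so that any $s$ of the conditions force the first $s$ coefficients to be small. Letting such points coalesce is a familiar device in Schubert calculus (cf. Eisenbud and Harris 1983). We need a quantitative form of it.

### 3.1 The extremal eigenvectors

Fix integers $1\le r\le q$, and put
$$h=\frac1{5kq^3},\qquad\varepsilon=h^{q+1},\qquad t_{i,a}=(ak+i)h\quad(1\le i\le k,\ 0\le a<r).\tag{3.1}$$
The nodes $t_{i,a}$ are distinct multiples of $h$ in $(0,kqh]$. Let $z(t)=(1,t,\ldots,t^{r-1})^T$. For each $i$, Gram–Schmidt orthonormalization of $z(t_{i,0}),\ldots,z(t_{i,r-1})$ gives a basis $v_{i,0},\ldots,v_{i,r-1}$ of $\mathbb R^r$. Let $P_i(u)$ be the orthogonal projector onto the span of the first $u$ of these vectors.

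For a unit vector $x=(x_0,\ldots,x_{r-1})^T$ define
$$u_i(x)=\max\{u:\|P_i(u)x\|\le\varepsilon\},\qquad s(x)=\sum_iu_i(x).\tag{3.2}$$
Since $P_i(0)=0$ and $P_i(r)=I_r$, we have $0\le u_i(x)\le r-1$.

**Lemma 1**: *Every unit vector $x$ satisfies $s(x)\le r-1$ and $\sum_{\nu<s(x)}x_\nu^2<1/q$.*

**Proof**: Let $f(t)=x^Tz(t)$. If $a<u_i(x)$, then $z(t_{i,a})$ lies in the range of $P_i(u_i(x))$ and has norm at most $2$. Hence $|f|\le2\varepsilon$ at $s(x)$ distinct nodes.

Put $s=\min\{s(x),r\}$, let $\nu<s$, and choose $\nu+1$ of these nodes, say $y_0,\ldots,y_\nu$. The divided difference of $f$ at them satisfies
$$\big|f[y_0,\ldots,y_\nu]\big|=\Big|\sum_{a}\frac{f(y_a)}{\prod_{l\ne a}(y_a-y_l)}\Big|\le2q\varepsilon h^{-\nu}\le2qh.\tag{3.3}$$
The same divided difference equals $x_\nu+\sum_{j\ge1}x_{\nu+j}H_j(y_0,\ldots,y_\nu)$, where $H_j$ is the complete homogeneous symmetric polynomial of degree $j$ and $x_l=0$ for $l\ge r$. Since $\sum y_a\le kq^2h\le1/5$,
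$$\sum_{j\ge1}H_j(y_0,\ldots,y_\nu)=\prod_a(1-y_a)^{-1}-1\le2\sum_ay_a\le2kq^2h.\tag{3.4}$$
It follows that $|x_\nu|\le4kq^2h=4/(5q)$, so $\sum_{\nu<s}x_\nu^2<1/q$. As $x$ is a unit vector, $s=r$ is impossible. Thus $s=s(x)\le r-1$, which proves the lemma.

Given $k$ decreasing lists of $r$ positive eigenvalues, put
$$A_i=\sum_{u=0}^{r-1}\lambda_i(u)\,v_{i,u}v_{i,u}^T.\tag{3.5}$$
By the maximality in (3.2),
$$x^TA_ix\ge\lambda_i(u_i(x))\,\|P_i(u_i(x)+1)x\|^2>\varepsilon^2\lambda_i(u_i(x)).\tag{3.6}$$
Let $\gamma$ be formed from these lists as in (1.3). Since $2N\log(1/\varepsilon)=C(q)$, we obtain
$$g(x):=\sum_in_i\log(x^TA_ix)\ge\gamma(s(x))-C(q).\tag{3.7}$$

### 3.2 A loss independent of the eigenvalues

Take $r=q=p$. Let $B\in O(p)$, with its columns ordered so that $s(b_0)\le\cdots\le s(b_{p-1})$. We claim that
$$s(b_j)\le j\qquad(j=0,\ldots,p-1).\tag{3.8}$$

Suppose that $m\ge1$ columns have $s(b)\ge s$. By Lemma 1, each of them has more than $1-1/p$ of its squared length in the last $p-s$ coordinates. The last $p-s$ rows of $B$ have total squared length $p-s$. Therefore $m<p-s+m/p\le p-s+1$, that is, $m\le p-s$. If $s(b_j)\ge j+1$, this is contradicted by $s=j+1$ and the $p-j$ columns $b_j,\ldots,b_{p-1}$. So (3.8) holds.

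Since $\gamma$ is nonincreasing, (3.7) and (3.8) give
$$\log\Phi(B)=\sum_jg(b_j)-\sum_in_i\log\det A_i\ge\log\Psi-p\,C(p).\tag{3.9}$$
This proves Theorem 1(b).

### 3.3 A loss per dimension independent of $p$

Let $q\ge1$ be arbitrary and put $m=\lceil p/q\rceil$. Divide the indices $0,\ldots,p-1$ into their $m$ residue classes modulo $m$. Each class has at most $q$ elements. For class $a$ $(0\le a<m)$, apply (3.5) to the lists
$$\lambda_i(a),\ \lambda_i(a+m),\ \lambda_i(a+2m),\ \ldots$$
Denote the resulting matrices by $A_i^{(a)}$, and the corresponding functions by $g_a$ and $\gamma_a$. Then $A_i=\bigoplus_aA_i^{(a)}$ has the prescribed eigenvalues.

A minimizing $B$ need not respect the blocks, so we bound $g$ from below by a quadratic form. The function $\gamma_a$ is nonincreasing, and its total decrease is at most $W$. Lemma 1 and (3.7) therefore give, for a unit vector $x$ in block $a$,
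$$\sum_\nu x_\nu^2\gamma_a(\nu)\le\gamma_a(s(x))+W/q\le g_a(x)+C(q)+W/q.\tag{3.10}$$

Write a unit vector of $\mathbb R^p$ as $x=\bigoplus_a\sqrt{\alpha_a}\,x^{(a)}$, with unit vectors $x^{(a)}$ and $\sum\alpha_a=1$. Concavity of the logarithm and (3.10) yield
$$g(x)\ge\sum_a\alpha_ag_a(x^{(a)})\ge x^T\Gamma x-C(q)-W/q,\tag{3.11}$$
where $\Gamma$ is the diagonal matrix with elements $\gamma_a(\nu)$. Hence every $B\in O(p)$ satisfies
$$\sum_jg(b_j)\ge\operatorname{tr}\Gamma-p\,C(q)-pW/q.\tag{3.12}$$

It remains to estimate the trace. Put $L=(k-1)(m-1)$. If $|u|\le\nu$, then $\sum_i(a+mu_i)\le a+m\nu+L$, and so $\gamma_a(\nu)\ge\gamma(a+m\nu+L)$. The numbers $a+m\nu$ run through $0,\ldots,p-1$. Thus
$$\operatorname{tr}\Gamma\ge\sum_{s=0}^{p-1}\gamma(s+L)\ge\sum_{s=0}^{p-1}\gamma(s)-LW.\tag{3.13}$$
The last step holds because each decrement of $\gamma$ is counted at most $L$ times, and the decrements sum to at most $W$. Since $L\le(k-1)p/q$, (3.12) and (3.13) prove Theorem 1(c).

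## 4. THE WORST EIGENVALUES FOR GIVEN ECCENTRICITIES

### 4.1 A packing lemma

In the D-algorithm, bounding a diagonal element of $B^TA_iB$ by $\lambda_i(u)$ costs $u$ linear conditions. Using each of $\lambda_i(1),\ldots,\lambda_i(a_i)$ once costs $\tau(a_i)$, and a schedule provides at most $\tau(p-1)$ conditions in all. The next lemma shows that, on average, this total is the only constraint. It is a discrete relative of the theorem of Wang and Wang (2016) on joint mixability of decreasing densities. We give a direct proof.

**Lemma 2**: *Let $f_1,\ldots,f_k:\{1,\ldots,m\}\to[0,1]$ be nonincreasing, and suppose that*
$$S(f):=\sum_i\sum_uu\,f_i(u)\le\tau(m).$$
*Then there are random vectors $U^{(1)},\ldots,U^{(m)}$ with $k$ nonnegative integer coordinates such that $|U^{(s)}|\le s$ and*
$$\sum_{s=1}^m\Pr\big(U_i^{(s)}=u\big)=f_i(u)\qquad(1\le i\le k,\ 1\le u\le m).\tag{4.1}$$

**Proof**: We use induction on $m$, the case $m=0$ being empty. Consider nonnegative measures $\mu$, of total mass at most $1$, on the nonnegative integer vectors $y$ with $|y|=m$. Call $\mu$ *admissible* if all the remainders
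$$f_i'(u)=f_i(u)-\mu\{y:y_i=u\}\qquad(1\le u\le m)$$
are nonnegative and nonincreasing, and vanish at $u=m$.

Admissible measures exist. Indeed, monotonicity gives $\tau(m)\sum_if_i(m)\le S(f)$, so $\sum_if_i(m)\le1$. We may therefore put mass $f_i(m)$ on $m$ times the $i$-th unit vector. By compactness, choose an admissible $\mu$ of largest total mass. We show that
$$S(f')\le\tau(m-1).\tag{4.2}$$

If the mass is $1$, then $S(f')=S(f)-m$, and (4.2) holds. Suppose the mass is less than $1$ and (4.2) fails. Let $a_i\le m-1$ be the largest $u$ with $f_i'(u)>0$, or $0$ if there is none. Since $f_i'\le1$,
$$\tau\Big(\sum_ia_i\Big)\ge\sum_i\tau(a_i)\ge S(f')>\tau(m-1),$$
and hence $\sum a_i\ge m$. Take a set $J$ of indices that is minimal with $\sum_{i\in J}a_i\ge m$. It has at least two elements, which we may call $1$ and $2$. By minimality, $\delta=\sum_{i\in J}a_i-m$ is smaller than every $a_i$ with $i\in J$.

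For $j=0,\ldots,\delta$ consider the vector with coordinates
$$y_1=a_1-j,\qquad y_2=a_2-\delta+j,\qquad y_i=a_i\ \ (i\in J\setminus\{1,2\}),\qquad y_i=0\ \ (i\notin J).$$
Each has $|y|=m$. Add the same small mass to $\mu$ at each of these vectors. For every $i\in J$, this subtracts a small constant from $f_i'$ on a final segment of $\{1,\ldots,a_i\}$. The other remainders are unchanged. The new measure is admissible and has larger mass, a contradiction. This proves (4.2).

Let $U^{(m)}$ have distribution $\mu$, with the missing probability placed at the zero vector. The induction hypothesis, applied to $f'$ on $\{1,\ldots,m-1\}$, supplies the other vectors and completes the proof.

Let $a_1,\ldots,a_k$ satisfy the constraints in (1.6). Then $a_i\le p-1$, and the functions
$$f_i(u)=\min\{1,\max\{0,\,a_i-u+1\}\}\qquad(1\le u\le p-1)\tag{4.3}$$
have $\sum_uf_i(u)=a_i$ and $\sum_uuf_i(u)=\tau(a_i)$. With $U^{(0)}=0$, Lemma 2 gives a random schedule satisfying (4.1) for $m=p-1$.

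One choice of the $a_i$ will be used twice. For an integer $l\ge0$ and $l\le a\le l+1$ we have $\tau(a)=(l+1)(a-l/2)$. Differentiation shows that $\tau(a)/(a+1)^2$ is nondecreasing. Consequently, for $\theta_i\in[0,1]$,
$$a_i=\max\{0,\theta_ip-1\}\quad\text{satisfies}\quad\tau(a_i)\le\theta_i^2\,\tau(p-1).\tag{4.4}$$
These $a_i$ are feasible in (1.6) whenever $\sum\theta_i^2\le1$.

### 4.2 Proof of Theorem 2

Put
$$\beta_i(u)=n_i\log\frac{\lambda_i(0)}{\lambda_i(u)},\qquad G(s)=\max_{|u|\le s}\sum_i\beta_i(u_i).$$
The eccentricity bounds allow exactly those nondecreasing $\beta_i$ with $\beta_i(0)=0$ and $\beta_i\le w_i$. In this notation,
$$\log\Psi=\sum_i\sum_{u=1}^{p-1}\beta_i(u)-\sum_{s=1}^{p-1}G(s).\tag{4.5}$$
We show that the maximum of (4.5) is $E_p$. Then (1.7) follows from Theorem 1.

Take feasible $a_i$ and the random schedule belonging to (4.3). Averaging the inequalities $G(s)\ge\sum_i\beta_i(U_i^{(s)})$ and summing over $s$ gives $\sum_sG(s)\ge\sum_{i,u}f_i(u)\beta_i(u)$. Hence
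$$\log\Psi\le\sum_{i,u}(1-f_i(u))\beta_i(u)\le\sum_iw_i(p-1-a_i),\tag{4.6}$$
so that $\log\Psi\le E_p$.

For the converse, observe that $E_p$ is the value of the linear program
$$\text{minimize }\sum_i\sum_{u=1}^{p-1}w_i(1-f_i(u))\quad\text{subject to }0\le f_i(u)\le1,\ \ S(f)\le\tau(p-1).$$
Indeed, for given sums $\sum_uf_i(u)=a_i$, the choice (4.3) makes $S(f)$ smallest. By linear programming duality,
$$E_p=\max_{\sigma\ge0}\Big[\sum_i\sum_{u=1}^{p-1}\min\{\sigma u,w_i\}-\sigma\,\tau(p-1)\Big].\tag{4.7}$$
With a maximizing $\sigma$, choose
$$\beta_i(u)=\min\{\sigma u,w_i\}.\tag{4.8}$$
Then $G(s)\le\sigma s$, and (4.5) gives $\log\Psi\ge E_p$. Thus $\Psi$ is maximized by eigenvalues that decrease geometrically until the permitted eccentricity is used up, and are constant afterwards.

To prove (1.8) we may assume $V>0$. Use (4.4) with $\theta_i=w_i/V$. Since $p-1-a_i\le p(1-\theta_i)$, we get $E_p\le p(W-V)$. For the lower estimate take $\sigma=V/p$ in (4.7). As $w_i\le\sigma p$,
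$$\sum_{u=1}^{p-1}\min\{\sigma u,w_i\}\ge\int_0^p\min\{\sigma y,w_i\}\,dy-w_i=(p-1)w_i-\frac{w_i^2}{2\sigma}.$$
Together with $\tau(p-1)\le p^2/2$, this gives $E_p\ge(p-1)W-pV$.

Finally, for unit weights and $d_i=d$ we have $W-V=(k-\sqrt k)\log d$. For every $q$ we also have $\Delta/\log d\le C(q)/\log d+k^2/q$. Hence $\Delta/\log d\to0$ as $d\to\infty$, uniformly in $p$, and (1.9) follows.

### 4.3 Proof of Theorem 3

For (a), take the $a_i$ of (4.4) and the random schedule belonging to (4.3), with its vectors drawn independently. For $1\le u\le p-1$, let $X_{i,u}$ count the $s$ with $U_i^{(s)}\ge u$. This is a sum of at most $p$ independent indicators, and its mean is
$$\sum_{\nu\ge u}f_i(\nu)\ge a_i-u+1\ge\theta_ip-u.$$
Put $y=\sqrt{\tfrac12p\log(kp)}$. By the inequality of Hoeffding (1963), such a sum falls more than $y$ below its mean with probability at most $e^{-2y^2/p}=1/(kp)$. There are only $k(p-1)$ pairs $(i,u)$, so some schedule has $X_{i,u}\ge\theta_ip-u-y$ for all of them.

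Apply the D-algorithm to this schedule. By (2.1), at most $p-X_{i,u}\le u+r_i$ diagonal elements of $B^TA_iB$ exceed $\lambda_i(u)$. None exceeds $\lambda_i(0)$. If $r_i<p$, it follows that
$$\det(\operatorname{diag}B^TA_iB)\le\lambda_i(0)^{r_i}\prod_{u<p-r_i}\lambda_i(u)\le d_i^{\,r_i}\det A_i.$$
If $r_i\ge p$, the required bound follows from $\varphi(B^TA_iB)\le d_i^{\,p}$.

For (b) we may discard the indices with $\theta_i=0$. Take $n_i=\theta_i$ and $d_i=d$, and put $\rho=(\sum\theta_i^2)^{1/2}>1$ and $\kappa=(\rho^2-\rho)/(2N)$. If some $B$ had $\varphi(B^TA_iB)\le d^{(1-\theta_i+\kappa)p}$ for all $i$, then
$$\log\Phi_0\le p(N-\rho-\kappa N)\log d.$$
On the other hand, Theorem 2 gives
$$\log M_p\ge[p(N-\rho)-N]\log d-p\,C(p).$$
The second bound exceeds the first when $p>1/\kappa$ and $d$ is large. This proves (b).

## 5. TWO MATRICES OF MODERATE ECCENTRICITY

In this section we prove Theorem 4, so $k=2$ and $n_1=n_2=1$. We need two scalar inequalities.

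**Lemma 3**: *If $1<d\le10$ and $c=d^{0.44}$, then*
$$K(c)^4\le K(d)\qquad\text{and}\qquad\frac{d-c}{\log(d/c)}\ge\frac{d+1}2.\tag{5.1}$$

**Proof**: Put $\xi=\frac12\log d$, so that $\xi^2<1.33$, $K(d)=\cosh\xi$ and $K(c)=\cosh(0.44\xi)$. From $y-y^3/3\le\tanh y\le y$ for $y\ge0$ we obtain
$$4\log\cosh(0.44\xi)\le0.3872\,\xi^2\le\xi^2/2-\xi^4/12\le\log\cosh\xi.$$
This is the first inequality.

The second is equivalent to $e^{0.44\xi}\sinh(0.56\xi)/(0.56\xi)\ge\cosh\xi$. As $\sinh y/y\ge1+y^2/6$, it suffices to show that
$$R(\xi)=0.44\,\xi+\log(1+0.05\,\xi^2)-\log\cosh\xi\ge0.$$
On $[0,\frac12\log10]$ we have $R''\le0.1-40/121<0$. Moreover $R(0)=0$ and $R(\frac12\log10)>0.570-0.554>0$. Concavity completes the proof.

Let $1<d\le10$, the case $d=1$ being trivial. Scale both matrices so that their eigenvalues lie in $[1,d]$. We prove $\Phi_0\le K(d)^p$ by induction on $p$, starting from $\Phi_0=1$ for $p=1$. There are two cases.

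*Case 1: each matrix has more than $p/2$ eigenvalues in $[1,c]$.* The two spectral subspaces belonging to $[1,c]$ then share a unit vector $b$. Let $\tilde A_i$ be the compression of $A_i$ to $b^\perp$. Its eigenvalues lie in $[1,d]$, and $\det\tilde A_i=(b^TA_i^{-1}b)\det A_i$. Completing $b$ by an optimal basis of $b^\perp$ gives
$$\Phi_0(A_1,A_2)\le\Phi_0(\tilde A_1,\tilde A_2)\prod_{i=1}^2(b^TA_ib)(b^TA_i^{-1}b).\tag{5.2}$$
Kantorovich's inequality (Horn and Johnson 2013, Section 7.4) states that $(b^TAb)(b^TA^{-1}b)\le K(c)^2$ for a unit vector $b$ and a symmetric $A$ with eigenvalues in $[1,c]$. Apply it on the two spectral subspaces. By (5.1), the right side of (5.2) is at most $K(d)^{p-1}K(c)^4\le K(d)^p$.

*Case 2: one matrix, say $A_2$, has at least $p/2$ eigenvalues in $[c,d]$.* Choose $B$ to diagonalize $A_1$. Put $\bar d=(d+1)/2$ and $\psi(\lambda)=\lambda/\bar d-1-\log(\lambda/\bar d)$. Applying $\log y\le\log\bar d+y/\bar d-1$ to the diagonal elements of $B^TA_2B$, and using invariance of the trace, gives
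$$\log\Phi(B)\le\sum_{u=0}^{p-1}\psi(\lambda_2(u)).\tag{5.3}$$
The function $\psi$ is convex, and $\psi(c)\le\psi(d)\le\psi(1)$. Here the first inequality is (5.1), and the second is the elementary bound $\log d\ge2(d-1)/(d+1)$. Thus every term in (5.3) is at most $\psi(1)$, and at least half of them are at most $\psi(d)$. The sum is therefore at most $\frac p2[\psi(1)+\psi(d)]=p\log K(d)$. This completes the induction.

For equality take $A_1=\operatorname{diag}(d,1)$, and let $A_2$ be its rotation by $\pi/4$. If $B$ is the rotation by $\alpha$, formula (4.12) of Flury and Gautschi (1984) reads
$$\Phi(B)=(1+\omega\sin^22\alpha)(1+\omega\cos^22\alpha),\qquad\omega=\frac{(d-1)^2}{4d}.$$
The minimum is $1+\omega=K(d)^2$.

For large $d$ we evaluate (1.6). Since $\tau$ is convex, we may take $a_1=a_2$, and we find:

| $p$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $E_p/\log d$ | $1$ | $3/2$ | $2$ | $8/3$ | $13/4$ |

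By (1.7), $M_5\ge e^{-5C(5)}d^{8/3}$, whereas $K(d)^5\le d^{5/2}$. This finishes the proof of Theorem 4. The five-dimensional example is given by (3.5), with eigenvalues $d,\ d^{2/3},\ d^{1/3},\ 1,\ 1$ for both matrices.

## 6. REMARKS

1. A minimizing schedule for (1.3) can be found by dynamic programming in $O(kp^2)$ operations. The D-algorithm then needs only the eigenvectors of the $A_i$ and the solution of $p$ homogeneous linear systems. The FG-algorithm never increases $\Phi$. When it is started from the resulting $B$, all its iterates therefore satisfy $\Phi\le\Psi$.

2. Starting from the eigenvectors of each $A_i$ in turn, as Flury and Gautschi recommend, gives no such guarantee. Let $p\ge4$ be a power of two, and let $H$ be orthogonal with elements $\pm p^{-1/2}$. Take unit weights, $A_1=\operatorname{diag}(d,\mu_1,\ldots,\mu_{p-1})$ with $d>2$ and distinct $\mu_j\in[1,2]$, and $A_2=HA_1H^T$. In either eigenbasis one matrix is diagonal and the other has constant diagonal. Both bases thus solve their stationarity equations (1.14), and the FG-algorithm with inner starting value $I_2$ leaves them unchanged. Both runs return the same value $\Phi\ge d^{p-1}/(2p)^p$. Yet $\Psi\le4^pd$.

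3. The inequalities (2.1) are the only universal ones of their kind. Suppose that a list of $p$ vectors in $\{0,\ldots,p-1\}^k$ admits, for all p.d.s. $A_1,\ldots,A_k$, an orthonormal basis satisfying (2.1). Apply this to (3.5) with $r=q=p$ and $\lambda_i(u)=\varepsilon^{2u}$. By (3.6), $u_i^{(s)}\le u_i(b_s)$. By (3.8), the list is a schedule after reordering.

4. Theorems 1 to 3 also hold for Hermitian matrices and unitary $B$, with the same proofs. Lemma 1 is valid for complex $x$, with $|x_\nu|^2$ in place of $x_\nu^2$. The lower bounds for our real examples therefore persist when unitary transformations are allowed.

5. The lower bounds determine exponents, and the constants $C(q)$ have not been optimized. We do not know the true order of the error term in (1.9), nor the smallest eccentricity at which the $\pi/4$ configuration ceases to be the worst.
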